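# Stabilizing nonlinear dynamical systems with an optimal number of gradient samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many adjoint evaluations are needed to stabilize an unknown nonlinear system far away from its steady state. We consider systems that some linear feedback makes contracting in a norm that differs from the Euclidean one in $r$ unknown directions, with conditioning at most $\kappa$. The nonlinearity is otherwise arbitrary. A rank-two update rule, which spends one gradient sample whenever the current controller fails, globally stabilizes every such system with $p$ inputs after $O((r+p)\log\kappa)$ updates. This number is independent of the state dimension $N$, the nonlinearity, and the size of the initial condition. For $p=r$, we show that the order is optimal for learning linear gains, even if state observations are plentiful. Without gradient samples, order $\min\{N,\kappa^{1/10}\}$ observations are needed for controllers of any type. Adjoints thus give an exponential advantage in nonlinear stabilization.

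## 1 Introduction

Many high-dimensional systems are unstable in only a few directions, which suggests that stabilizing them should take far fewer data than identifying them. Werner and Peherstorfer [1] turned this idea into context-aware controller inference. They estimate the left unstable eigenspace at the steady state from gradient samples, that is, from products with the transposed Jacobian. A stabilizing controller then follows from about as many state observations as there are unstable eigenvalues. Their guarantee presupposes the exact eigenspace and holds in an unquantified neighborhood of the steady state, and strongly nonlinear systems are left to future work. Two questions remain. Does the cost of stabilization still scale with the number of unstable directions where the linearization is no longer valid? And are gradient samples a convenience or a necessity?

For linear systems, adjoints can often be avoided. Under spectral or small-gain conditions, forward trajectories suffice, with sample numbers that depend at most logarithmically on the state dimension [4, 5]; see [6, 7] for related approaches with and without adjoint data. The nonlinear developments of [1] in [2, 3] come with local guarantees. Methods that certify larger regions use a known dictionary or remainder bounds for the dynamics, and their data must span the state space [8, 9]. Contraction has also served as a regularizer for learned models [10]. Statistical bounds for learned stability certificates start from a stable system or from a stabilizing expert [11, 12].

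We answer both questions for systems that admit a contraction certificate. Instead of an eigenspace, we learn the certificate itself. Every failure of the current controller is converted, with a single gradient sample, into a correction of rank two, and only $O((r+p)\log\kappa)$ corrections can ever occur (Theorem 1). The same number of gradient samples gives a fixed linear gain with a certified region of attraction (Theorem 2). The order cannot be improved (Theorem 3). State observations alone can be exponentially less efficient, even with one input and one unstable direction (Theorem 4).

Several ingredients are classical. Feedback design is convex in the inverse of the Lyapunov matrix [13], also for state-dependent metrics [14]. Controllers have been computed by finitely many corrections in [15–17], with bounds that depend on a Euclidean feasibility margin or on the number of unknowns. Our potential function is that of Byrd and Nocedal [18], and our update is of the log-determinant type used in metric learning [19]. The step from mistake bounds to probabilistic guarantees follows [20]. Determinants serve as progress measures in the query lower bounds of [21], and the role of adjoints in operator learning is studied in [22]. To our knowledge, the reduction of nonlinear stabilization to single gradient samples, the resulting sample bound, and both lower bounds are new.

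## 2 Preliminaries

### 2.1 Nonlinear systems with few unstable directions

Consider the system
$$x(t+1)=f(x(t),u(t)),\qquad x(t)\in\mathbb R^N,\quad u(t)\in\mathbb R^p,\tag{1}$$
where $f$ is continuously differentiable and the steady state has been shifted so that $f(0,0)=0$. Continuous-time systems enter through their time-stepping maps. We write $z=(x,u)$ and $J(z)=[\partial_xf(z)\ \ \partial_uf(z)]$. Unmarked norms are Euclidean, and $\|v\|_P^2=v^{\mathsf T}Pv$.

Let $0\le r\le N$, $\kappa\ge3$ and $0<\rho<1$. The class $\Sigma(r,\kappa,\rho)$ consists of all $f$ for which there are $K_*\in\mathbb R^{p\times N}$ and $W\in\mathbb R^{N\times r}$ such that, with $P_*=I+WW^{\mathsf T}$ and for all $z$ and $v$,
$$\|(\partial_xf(z)+\partial_uf(z)K_*)v\|_{P_*}\le\rho\|v\|_{P_*},\tag{2}$$
$$\|P_*\|\le\kappa^2,\qquad\|K_*\|\le\kappa,\qquad\|\partial_uf(z)\|\le\kappa.\tag{3}$$
For additive inputs, condition (2) says that some linear feedback makes the closed loop a contraction.

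The matrix $W$ takes the role of the left eigenbasis in [1]. Indeed, consider a stabilizable linear system with $r$ unstable eigenvalues whose restriction to the stable subspace has norm below $\rho$. By the block triangular form in [1, Lem. 1], it satisfies (2) with a suitably scaled left unstable eigenbasis $W$. For nonlinear systems, $W$ need not span an invariant subspace of any Jacobian.

The following proposition shows that the low rank is automatic if all but a few directions are strongly damped within one step, as is typical for diffusive problems.

**Proposition 1.** *Let (2) and (3) hold with some $P_*\succeq I$, without a rank condition. Suppose $\|\partial_xf(z)v\|\le\varepsilon\|v\|$ for all $z$ and all $v$ in a fixed subspace of codimension $n\le N-p$. If $\rho'=\rho+2\kappa\varepsilon<1$, then $f\in\Sigma(n+p,\kappa,\rho')$.*

*Proof.* Let $\mathcal W$ be spanned by the orthogonal complement of that subspace and the rows of $K_*$. Set $Q=P_*^{-1}$ and $F=(I-Q)^{1/2}$. Let $\Pi$ be the orthogonal projector onto $F\mathcal W$, and set $Q'=I-F\Pi F$. Then $Q\preceq Q'\preceq I$, the rank of $I-Q'$ is at most $n+p$, and the norms of $Q$ and $Q'$ agree on $\mathcal W$.

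Let $A$ be the closed-loop Jacobian in (2). Write $A^{\mathsf T}w=g+g'$ with $g\in\mathcal W$ and $g'\perp\mathcal W$. Then $\|g'\|\le\varepsilon\|w\|\le\kappa\varepsilon\|w\|_Q$, and
$$\|A^{\mathsf T}w\|_{Q'}\le\|g\|_Q+\|g'\|\le\|A^{\mathsf T}w\|_Q+2\|g'\|\le\rho'\|w\|_{Q'}.$$
By duality, (2) holds with $(Q')^{-1}$ and $\rho'$. ∎

### 2.2 Problem formulation

The function $f$ and the matrices $K_*$ and $W$ are unknown, while $\kappa$ and $\rho$ are given. The system can be queried in two ways.

- A *state sample* at $(z,v)$ returns $f(z)$ and the directional derivative $J(z)v$.
- A *gradient sample* at $(z,w)$ returns $J(z)^{\mathsf T}w$.

These are the two kinds of data in [1], except that derivatives may also be taken away from the steady state. Adjoint solvers and reverse-mode differentiation provide such gradient samples.

Finitely many samples cannot certify a fixed gain for all initial conditions. To see this, let $p=1$ and $f_\pm(x,u)=\phi(u\pm x_1)e_1$. Here $\phi$ is smooth and $3$-Lipschitz, vanishes on a long interval around zero, and satisfies $\phi(s)\ge2|s|$ for large $|s|$. Both systems belong to $\Sigma(0,3,\rho)$. If the interval is long enough, both return zero on a given finite set of samples. Yet every gain lets one of them diverge from a large multiple of $e_1$.

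We therefore consider two tasks. The first is to stabilize every initial condition with a gain that may be corrected a bounded number of times. The second is to find a fixed gain that stabilizes most initial conditions drawn from a given distribution.

## 3 Inferring controllers from gradient samples

Throughout this section, $\gamma\in(0,1)$ is the desired decay rate, $q\in(0,1)$ is a margin, and
$$\theta=2\ln\frac{1+q^2}{2q}>0.$$

### 3.1 Learning a matrix from comparisons

Let $G_*\succ0$ be an unknown matrix and $G\succ0$ its current estimate. We call a pair of vectors $(a,b)$ a *cut* for $G$ if
$$\|a\|_{G_*^{-1}}\le q\|b\|_{G_*^{-1}}\qquad\text{and}\qquad\|a\|_{G^{-1}}\ge\|b\|_{G^{-1}}>0.\tag{4}$$
Thus, the estimate orders the lengths of $a$ and $b$ incorrectly. Given a cut, we update
$$G^+=G+\frac{1-q^2}{2\,a^{\mathsf T}G^{-1}a}\left(q^{-2}aa^{\mathsf T}-bb^{\mathsf T}\right).\tag{5}$$
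Progress is measured by
$$\Psi(G)=\operatorname{tr}(GG_*^{-1}-I)-\ln\det(GG_*^{-1})=\sum_i(\nu_i-1-\ln\nu_i)\ge0,$$
where $\nu_i>0$ are the eigenvalues of $GG_*^{-1}$.

**Lemma 1.** *If $(a,b)$ is a cut for $G$, then $G^+\succ0$ and $\Psi(G^+)\le\Psi(G)-\theta$.*

The decrease depends on neither the dimension nor the conditioning. Directions in which the initial estimate is correct contribute nothing to $\Psi$. Directions in which it is too small contribute only a logarithm.

*Proof of Lemma 1.* Set $\eta=(1-q^2)/(2q^2)$, $\hat a=G^{-1/2}a/\|a\|_{G^{-1}}$ and $\hat b=G^{-1/2}b/\|a\|_{G^{-1}}$. Then $\|\hat b\|\le\|\hat a\|=1$ and
$$G^{-1/2}G^+G^{-1/2}=I+\eta\hat a\hat a^{\mathsf T}-\eta q^2\hat b\hat b^{\mathsf T}.$$
This matrix is positive definite because $\eta q^2<1/2$. Its determinant is
$$(1+\eta)(1-\eta q^2\|\hat b\|^2)+\eta^2q^2(\hat a^{\mathsf T}\hat b)^2\ge(1+\eta)(1-\eta q^2)=e^\theta.$$
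The first inequality in (4) gives $\operatorname{tr}(G^+G_*^{-1})\le\operatorname{tr}(GG_*^{-1})$, which completes the proof. ∎

### 3.2 Turning failures of a controller into comparisons

We represent a controller and its Lyapunov function by one matrix $G\succ0$ of order $N+p$, partitioned according to $z=(x,u)$. With $E=[I_N\ \ 0]$, define
$$K=-G_{22}^{-1}G_{21},\qquad P=(EG^{-1}E^{\mathsf T})^{-1}.\tag{6}$$
Then $u=Kx$ minimizes $\|(x,u)\|_G$, and the minimum equals $\|x\|_P$. We say that $G$ *fails* at $x$ if
$$\|f(x,Kx)\|_P>\gamma\|x\|_P.$$
We call $G_*$, with $P_*$ obtained from it by (6), a *certificate* on a set if
$$J(z)^{\mathsf T}P_*J(z)\preceq(q^2\gamma)^2G_*\quad\text{for all $z$ in that set}.\tag{7}$$

**Lemma 2.** *Let $G$ fail at $x$, set $z=(x,Kx)$, and let $G_*$ be a certificate on the segment from $0$ to $z$. Finitely many state samples locate an $s\in[0,1]$ with*
$$\|J(sz)z\|_P>q\gamma\|z\|_G.\tag{8}$$
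*For every such $s$, one gradient sample yields the cut*
$$a=J(sz)^{\mathsf T}w,\qquad b=q\gamma E^{\mathsf T}w,\qquad\text{where }w=PJ(sz)z.\tag{9}$$
*If $J$ is $\beta$-Lipschitz, the number of state samples is at most*
$$1+\log_2\left(1+\frac{\beta\|z\|\operatorname{cond}(G)^{1/2}}{(1-q)\gamma}\right).$$

Lemma 2 is where the adjoint is needed. A state sample gives an inequality between $G_*$ and its Schur complement $P_*$, which is not a convex condition. A gradient sample gives an inequality that is linear in $G_*^{-1}$.

*Proof of Lemma 2.* We bisect $[0,1]$. At the midpoint $s$, we sample $f(sz)$ and $J(sz)z$ and stop if (8) holds. Otherwise, we keep the half over which the increment of $f$ has the larger $P$-norm.

After $j$ samples, the retained interval has length $2^{-j}$, and the last sample point is one of its endpoints. By the triangle inequality, the mean of $J(s'z)z$ over this interval has $P$-norm at least $\|f(z)\|_P>\gamma\|z\|_G$. Uniform continuity of $J$ on the segment therefore forces termination. In the Lipschitz case, the last sample satisfies
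$$\|J(sz)z\|_P>\left(\gamma-2^{-j}\beta\|z\|\operatorname{cond}(G)^{1/2}\right)\|z\|_G,$$
which gives the stated count.

Next, $\|w\|_{P^{-1}}=\|J(sz)z\|_P>0$, and by (8),
$$\|a\|_{G^{-1}}\|z\|_G\ge a^{\mathsf T}z=\|J(sz)z\|_P^2>q\gamma\|w\|_{P^{-1}}\|z\|_G.$$
Since $\|b\|_{G^{-1}}=q\gamma\|w\|_{P^{-1}}$ by (6), the second condition in (4) holds. Finally, (7) means $\|P_*^{1/2}J(sz)G_*^{-1/2}\|\le q^2\gamma$. Transposing gives
$$\|a\|_{G_*^{-1}}\le q^2\gamma\|w\|_{P_*^{-1}}=q\|b\|_{G_*^{-1}}.\qquad∎$$

### 3.3 Computational approach and global stabilization

For $f\in\Sigma(r,\kappa,\rho)$ and $\gamma\in(\rho,1)$, we choose $q=(\rho/\gamma)^{1/3}$. Algorithm 1 combines the two lemmas.

> **Algorithm 1: Controller inference from gradient samples**
>
> Initialize $G=G_0=\operatorname{diag}(I_N,\kappa^{-2}I_p)$. At every time step:
>
> 1. Compute $K$ and $P$ from (6), apply $u=Kx$, and observe the next state.
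> 2. If $G$ did not fail at $x$, go to the next time step.
> 3. Find $s$ with (8) by bisection.
> 4. Draw one gradient sample to form (9), and update $G$ by (5).
> 5. Raise all eigenvalues of $G$ that are below $1/(3\kappa^2)$ to this value.

The algorithm does not use $r$. After $j$ updates, $G-I$ has rank at most $p+2j$, so storage and arithmetic are linear in $N$. For the analysis, define
$$\lambda=\frac{\kappa^4}{q^4\gamma^2-\rho^2},\qquad D=2r\ln\kappa+p\ln(e\lambda\kappa^2),$$
$$m=\lfloor D/\theta\rfloor,\qquad\Gamma^2=18(D+1)\lambda\kappa^4.$$

**Theorem 1.** *Let $f\in\Sigma(r,\kappa,\rho)$. Run Algorithm 1 from any initial condition, with any number of restarts at arbitrary states during which $G$ is retained. Then at most $m$ failures occur in total, so at most $m$ gradient samples are drawn. At all times, $\operatorname{cond}(G)\le\Gamma^2$. Every trajectory satisfies*
$$\|x(t)\|\le\Gamma^{3m+1}\gamma^{t-m}\|x(0)\|.$$

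For fixed rates $\rho$ and $\gamma$, we have
$$m=O((r+p)\ln\kappa).$$
The state dimension, the curvature of $f$ and the size of the initial condition do not enter $m$. The last two affect the bisection only logarithmically. As $\rho$ approaches $\gamma$, the factor $1/\theta$ behaves like $9/\ln^2(\gamma/\rho)$.

*Proof of Theorem 1.* Define $G_*$ by
$$\|(x,u)\|_{G_*}^2=\|x\|_{P_*}^2+\lambda\|u-K_*x\|^2.$$
Applying (6) to $G_*$ returns $K_*$ and $P_*$. For $v=(v_x,v_u)$, conditions (2) and (3) and the Cauchy–Schwarz inequality give
$$\|J(z)v\|_{P_*}\le\rho\|v_x\|_{P_*}+\kappa^2\|v_u-K_*v_x\|\le(\rho^2+\kappa^4/\lambda)^{1/2}\|v\|_{G_*}=q^2\gamma\|v\|_{G_*}.$$
Thus, $G_*$ is a certificate everywhere. Since $\lambda\ge1$ and $\|u\|^2\le2\kappa^2\|x\|^2+2\|u-K_*x\|^2$, we also have
$$(3\kappa^2)^{-1}I\preceq G_*\preceq3\lambda\kappa^2I.\tag{10}$$

The diagonal blocks of $G_*^{-1}$ are $P_*^{-1}\preceq I$ and $K_*P_*^{-1}K_*^{\mathsf T}+\lambda^{-1}I$. Hence $\operatorname{tr}(G_0G_*^{-1})\le N+2p$. Moreover, $\det G_*=\lambda^p\det P_*\le\lambda^p\kappa^{2r}$. Together, these bounds give $\Psi(G_0)\le D$.

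By Lemmas 1 and 2, Step 4 lowers $\Psi$ by at least $\theta$. Suppose Step 5 raises an eigenvalue $\sigma$ to $\sigma_0=1/(3\kappa^2)$. By (10), this changes $\Psi$ by at most $1-\sigma/\sigma_0-\ln(\sigma_0/\sigma)\le0$. Since $\Psi\ge0$, there are at most $m$ failures.

From $\nu_i-1-\ln\nu_i\le D$ and $\ln\nu_i\le\nu_i/2$, we obtain $G\preceq(2D+2)G_*$. With (10) and Step 5, this proves $\operatorname{cond}(G)\le\Gamma^2$. The spectrum of $P$ lies between the extreme eigenvalues of $G$. Therefore $\|(x,Kx)\|\le\Gamma\|x\|$, and $j$ consecutive steps without failure multiply $\|x\|$ by at most $\Gamma\gamma^j$. In a failing step,
$$\|f(z)\|\le\|f(z)\|_{P_*}\le\|z\|_{G_*}\le\Gamma^2\|x\|.$$
A trajectory consists of at most $m$ failing steps and $m+1$ stretches without failure, which gives the bound. ∎

### 3.4 Fixed gains with certified regions of attraction

The transient bound in Theorem 1 is exponential in $m$ because learning takes place along the trajectory that is being controlled. Learning beforehand avoids this and produces a linear controller of the same form as in [1].

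**Theorem 2.** *Let $f\in\Sigma(r,\kappa,\rho)$ have a $\beta$-Lipschitz Jacobian, with $r$ and $\beta$ known. Let initial conditions be drawn from a distribution $\mu$ on the ball of radius $R$, and let $\varepsilon,\delta\in(0,1/2]$. There is a procedure that uses at most $m$ gradient samples and*
$$O\left(\frac{(r+p)\ln\kappa}{\varepsilon}\,\ln^2\frac{(N+p)\kappa(1+\beta R)}{\delta}\right)$$
*state samples, with a constant that depends only on $\rho$ and $\gamma$. With probability at least $1-\delta$, it returns a gain $K$ such that*

1. *the steady state is locally exponentially stable under $u=Kx$;*
2. *for a set of initial conditions of $\mu$-measure at least $1-\varepsilon$, the closed loop converges exponentially to zero and $\sup_t\|z(t)\|\le\Gamma^2R$.*

*Proof.* Set $\delta'=\delta/(2m+2)$ and $\bar\gamma=\sqrt\gamma$. Let $H$ be the smallest positive integer for which $L=\Gamma\sqrt{N(H+1)}/\delta'$ satisfies
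$$L\bar\gamma^H\le1,\qquad L^2\Gamma^3\beta R\gamma^H\le1-\bar\gamma.\tag{11}$$

The procedure starts from $G_0$ and works in rounds. A round simulates $H$ steps of the linearized closed loop from a uniformly random unit vector $v$. It then simulates $H$ steps of the nonlinear closed loop from each of $\lceil\varepsilon^{-1}\ln(1/\delta')\rceil$ fresh draws from $\mu$. At the first failure, Steps 3–5 of Algorithm 1 are executed and a new round begins. For a failure of the linearized loop, (8) holds with $s=0$. If a round ends without failure, its gain is returned.

As in Theorem 1, there are at most $m$ updates and $\operatorname{cond}(G)\le\Gamma^2$. In the nonlinear simulations, $\|z\|\le\Gamma R$. The sample counts now follow from (11) and Lemma 2.

Fix a round, and let $A$ be its linearized closed-loop matrix. Let $v_1$ be a leading right singular vector of the matrix obtained by stacking $\gamma^{-t}A^t$ for $0\le t\le H$. Each of the following events has probability at most $\delta'$:

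- $|v^{\mathsf T}v_1|<\delta'/\sqrt N$;
- the initial conditions that lead to a failure within $H$ steps have measure above $\varepsilon$, but none of them is drawn.

With probability at least $1-\delta$, neither event occurs in any round. In the final round, $\|A^tv\|\le\Gamma\gamma^t$ for $t\le H$. The stacked matrix therefore has norm at most $L$, so $\|A^t\|\le L\gamma^t$ for $t\le H$.

By (11), the norm $|x|_A=\max_{0\le t<H}\bar\gamma^{-t}\|A^tx\|$ satisfies $\|x\|\le|x|_A\le L\|x\|$ and $|Ax|_A\le\bar\gamma|x|_A$. Taylor's theorem gives
$$|f(x,Kx)|_A\le\left(\bar\gamma+\tfrac12L\beta\Gamma^2|x|_A\right)|x|_A.$$
Thus, $|x|_A$ decays by the factor $(1+\bar\gamma)/2$ in the neighborhood where $L\beta\Gamma^2|x|_A\le1-\bar\gamma$. This proves the first claim.

A trajectory without failure in its first $H$ steps satisfies $|x(H)|_A\le L\Gamma\gamma^HR$. By (11), it has entered that neighborhood, and $\|x(t)\|\le\Gamma R$ for all $t$. This proves the second claim. ∎

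### 3.5 Bounded regions and state-dependent metrics

For systems with polynomial nonlinearities, (7) can be expected only on a bounded set. The next proposition shows that any ellipsoidal guarantee of the form (7) that could be derived from the full model is matched up to the margin $q$. In this subsection, $q\in(0,1)$ is arbitrary and Step 5 is omitted.

**Proposition 2.** *Let $\Omega\subset\mathbb R^{N+p}$ be a known closed convex neighborhood of zero, and let $G_*$ be a certificate on $\Omega$. Suppose that, for some $\ell_*>0$, all feasible initial conditions satisfy $\|x\|_{P_*}\le q\ell_*$, and that $\{z:\|z\|_{G_*}\le\ell_*\}\subseteq q\Omega$. Abort an episode, before applying the input, as soon as $z(t)\notin\gamma^t\Omega$.*

*Starting from any $G_0\succ0$ and $0<\ell_0\le\ell_*$, the gain can be updated so that at most $(\Psi(G_0)+2\ln(\ell_*/\ell_0))/\theta$ episodes are ever aborted. Each update uses at most one gradient sample, and $f$ is never evaluated outside $\Omega$.*

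*Proof.* We apply Lemma 1 to $\operatorname{diag}(G,\ell^2)$ with target $\operatorname{diag}(G_*,\ell_*^2)$. The initial potential is at most $\Psi(G_0)+2\ln(\ell_*/\ell_0)$. An episode aborted at time $t$ yields a cut in one of three ways.

If $G$ failed before time $t$, we use (9), padded with zeros.

If $\|x(0)\|_P>\ell$, we set $w=Px(0)$, $a=(0,w^{\mathsf T}x(0))$ and $b=(E^{\mathsf T}w,0)$. Then (4) holds because $w^{\mathsf T}x(0)/\ell_*\le q\|w\|_{P_*^{-1}}$, whereas $w^{\mathsf T}x(0)/\ell>\|w\|_{P^{-1}}$.

Otherwise, $\tilde z=\gamma^{-t}z(t)$ lies outside $\Omega$ and satisfies $\|\tilde z\|_G\le\ell$. Choose $h$ with $h^{\mathsf T}\tilde z>1\ge\sup_{z\in\Omega}h^{\mathsf T}z$, and set $a=(h,0)$ and $b=(0,1)$. Then (4) holds because $\|h\|_{G_*^{-1}}\le q/\ell_*$ and $\|h\|_{G^{-1}}>1/\ell$.

All three updates preserve the block diagonal form. ∎

The approach also covers nonlinear feedback that is certified by a control contraction metric [14] in sum-of-squares form. Let $\Phi(x)\in\mathbb R^{(N+p)\times k}$ be known and continuous, with $\Phi\Phi^{\mathsf T}$ bounded and uniformly positive definite. A matrix $\Theta\succ0$ defines $G(x)=(\Phi(x)\Theta^{-1}\Phi(x)^{\mathsf T})^{-1}$, and thereby $K(x)$ and $P(x)$ through (6).

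**Proposition 3.** *Suppose some $\Theta_*\succeq I$ satisfies $J(z)^{\mathsf T}P_*(f(z))J(z)\preceq(q^2\gamma)^2G_*(x)$ for all $z=(x,u)$. Then there is an adaptive controller that drives every initial condition to zero at rate $\gamma$ and uses at most $(\ln\det\Theta_*)/\theta$ gradient samples.*

*Proof.* Start with $\Theta=I$, for which $\Psi\le\ln\det\Theta_*$. Let $V(x)$ be the distance from $0$ to $x$ in the Riemannian metric $P(\cdot)$. Choose a $C^1$ curve $\chi\colon[0,1]\to\mathbb R^N$ from $0$ to $x$ of length at most $V(x)/q$. Set
$$z(s)=\Big(\chi(s),\int_0^sK(\chi)\chi'\Big),$$
and apply the input component of $z(1)$. Note that $\|z'(s)\|_{G(\chi(s))}=\|\chi'(s)\|_{P(\chi(s))}$.

Suppose $V(f(z(1)))>\gamma V(x)$. The curve $f\circ z$ joins $0$ to the next state. Comparing lengths shows that
$$\|J(z(s))z'(s)\|_{P(f(z(s)))}>q\gamma\|z'(s)\|_{G(\chi(s))}$$
on a nonempty open set of $s$, and scanning dyadic points finds such an $s$. Set $w=P(f(z(s)))J(z(s))z'(s)$. The computation in Lemma 2 shows that
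$$a=\Phi(\chi(s))^{\mathsf T}J(z(s))^{\mathsf T}w,\qquad b=q\gamma\,\Phi(f(z(s)))^{\mathsf T}E^{\mathsf T}w$$
is a cut for $\Theta$. Lemma 1 bounds the number of updates. After the last one, $V$ decays at rate $\gamma$, and $V$ is comparable to the Euclidean norm. ∎

## 4 Lower bounds on the number of gradient samples

In this section, $c$ and $C$ are positive absolute constants, $\kappa$ exceeds an absolute constant, and
$$\bar n=\min\{N,\kappa^{1/10}\}.$$
Learners may be adaptive and randomized. We use the following result [23, Thm. II.13]. For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$.

### 4.1 Estimating left eigenspaces

Let $M\in\mathbb R^{n\times r}$, $r\ge1$, be uniformly distributed among the matrices with orthonormal columns. Independently, let $S\in\mathbb R^{n\times n}$ have independent centered Gaussian entries of variance $\sigma^2/n$, where $\sigma=1/12$. Consider the maps
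$$\text{(a) }\xi\mapsto M^{\mathsf T}\xi,\qquad\text{(b) }\xi\mapsto S\xi,\qquad\text{(c) }(\alpha,v)\mapsto(S^{\mathsf T}-2I)(v-M\alpha).$$

**Lemma 3.** *Let an algorithm make at most $T$ evaluations of these maps, at most $T_{\rm g}$ of which are of type (c), where $T+r\le n/8$. Let it return $K_1\in\mathbb R^{r\times r}$ and $K_2\in\mathbb R^{r\times n}$. For $0<\varepsilon<1$,*
$$\Pr\left[\,|\det K_1|\ge1\text{ and }\|K_2-K_1M^{\mathsf T}\|\le\varepsilon\,\right]\le\frac{C(T_{\rm g}+r)}{r\ln(1/\varepsilon)}.$$

Below, $M$ describes a left eigenspace, and only gradient samples give access to (c). The lemma says that each gradient sample contributes a bounded number of correct digits in one direction, even if the number of state samples is proportional to $n$.

*Proof of Lemma 3.* We fix the internal randomness of the algorithm and write $\Pi$ for orthogonal projectors. Let $\mathcal K$ be the span of all vectors in $\mathbb R^n$ submitted or received so far. At the end, the rows of $K_2$ count as submitted. Define
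$$\mathcal M=\operatorname{range}(\Pi_{\mathcal K^\perp}M),\qquad\mathcal N=(\mathcal K+\operatorname{range}M)^\perp,\qquad Y=-\ln\det(M^{\mathsf T}\Pi_{\mathcal K^\perp}M).$$
Initially, $Y=0$. Throughout, $\mathcal K^\perp=\mathcal M\oplus\mathcal N$, and $d=\dim\mathcal N$ satisfies $d-2\ge n/2$. By the matrix determinant lemma, adding a vector $g\notin\mathcal K$ increases $Y$ by
$$\ln\left(1+\frac{\|\Pi_{\mathcal M}g\|^2}{\|\Pi_{\mathcal N}g\|^2}\right)\le\frac{\|\Pi_{\mathcal M}g\|^2}{\|\Pi_{\mathcal N}g\|^2}.\tag{12}$$
We bound the expectation of (12) in three cases, using $\mathbb E[1/\chi_d^2]=1/(d-2)$. The bounds also show that $Y$ remains finite, so that $\dim\mathcal M=r$.

*Submitted vectors.* Given the history of the algorithm, the law of $(M,S)$ is invariant under $(M,S)\mapsto(OM,OSO^{\mathsf T})$ for all orthogonal $O$ that fix $\mathcal K$ pointwise. This follows by induction. It holds initially, and submitting a vector only shrinks the group. Every answer is an equivariant function of $(M,S)$, so conditioning on it preserves invariance under its stabilizer.

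Hence $\mathcal M$ is uniformly distributed in $\mathcal K^\perp$. The ratio in (12) is then distributed as a quotient of independent $\chi_r^2$ and $\chi_d^2$ variables, and its mean is at most $2r/n$.

For the other two cases, we condition on $M$ as well. Let $b_1,b_2,\dots$ result from Gram–Schmidt orthonormalization of the vectors $v-M\alpha$ in the queries of type (c). Let $\xi_1,\xi_2,\dots$ be obtained likewise from the queries of type (b). A query that contributes no new vector has its answer in $\mathcal K$.

Denote the spans for the queries answered so far by $\mathcal L\subseteq\mathcal K+\operatorname{range}M$ and $\mathcal R\subseteq\mathcal K$, respectively. The history reveals exactly the adaptively chosen products $S^{\mathsf T}b_i$ and $S\xi_j$. By independence of orthogonal components of a Gaussian matrix, the block $\Pi_{\mathcal L^\perp}S\Pi_{\mathcal R^\perp}$ is still centered Gaussian with the original variance.

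*Answers of type (c).* Modulo $\mathcal K$, the answer is a multiple of $g=S^{\mathsf T}b_i-2b_i$, where $b_i$ is orthogonal to $\mathcal L$ and to $\mathcal N$. The projection of $S^{\mathsf T}b_i$ onto $\mathcal K^\perp\subseteq\mathcal R^\perp$ is an isotropic Gaussian vector. The denominator in (12) is therefore distributed as $\sigma^2\chi_d^2/n$. The numerator is independent of it and has mean at most $4+\sigma^2r/n$. The expected increase is at most $C$.

*Answers of type (b).* Modulo $\mathcal K$, the answer is a multiple of
$$g=\Pi_{\mathcal L}S\xi_j+\Pi_{\mathcal L^\perp}S\xi_j,\qquad\xi_j\perp\mathcal R.$$
The first term is determined by the conditioning and is orthogonal to $\mathcal N$. The second is isotropic Gaussian on $\mathcal L^\perp\supseteq\mathcal N$. As before, the expected increase is at most $C(\|\Pi_{\mathcal L}S\xi_j\|^2+r/n)$. The $\xi_j$ are orthonormal, and the spaces $\mathcal L$ are nested and have dimension at most $T_{\rm g}$. Bessel's inequality thus gives
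$$\sum_j\|\Pi_{\mathcal L}S\xi_j\|^2\le T_{\rm g}\|S\|^2.$$

Since $\mathbb E\|S\|^2\le C$, the final value satisfies $\mathbb EY\le C(T_{\rm g}+r)$. At the end,
$$\Pi_{\mathcal K^\perp}MK_1^{\mathsf T}=-\Pi_{\mathcal K^\perp}(K_2-K_1M^{\mathsf T})^{\mathsf T}.$$
On the event in the lemma, taking Gram determinants gives $Y\ge2r\ln(1/\varepsilon)$. Markov's inequality concludes the proof. ∎

### 4.2 Optimality of the sample bound

We call a gain *acceptable* for $(f,\mu)$ if it is locally asymptotically stabilizing and $\sup_t\|z(t)\|\le\exp(\kappa^{1/20})$ holds with $\mu$-probability at least $1/2$.

**Theorem 3.** *Let $p=r\ge1$. There is a distribution $\mu$ on the ball of radius $3$ with the following property. Suppose a learner uses at most $T_{\rm g}$ gradient samples and $T_{\rm s}$ state samples. Suppose it returns an acceptable gain with probability at least $1/2$ for every smooth $f\in\Sigma(r,\kappa,1/2)$ with a $\kappa^3$-Lipschitz Jacobian. Then*
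$$T_{\rm g}\ge c\,r\ln\kappa\qquad\text{or}\qquad T_{\rm s}+T_{\rm g}+r\ge c\,\bar n.$$

For these systems, Theorem 2 provides an acceptable gain from $O(r\ln\kappa)$ gradient samples and $O(r\ln^3(N\kappa))$ state samples. Its number of gradient samples is therefore optimal up to a constant factor whenever $r\ln^3(N\kappa)$ is small compared with $\bar n$.

*Proof of Theorem 3.* Assume that both inequalities are violated for a sufficiently small $c$, and set $n=\lfloor\bar n/2\rfloor$. Then $n$ is large and $r+n\le N$. We use the coordinates $x=(y,\xi)\in\mathbb R^r\times\mathbb R^n$. Any remaining coordinates start at zero and are mapped to zero.

*The random system.* Let $M$ and $S$ be as in Section 4.1. With $\hat x=y+M^{\mathsf T}\xi$, define $f$ by
$$\hat x^+=2\hat x+u,\qquad\xi^+=S\xi+\psi(\|u\|),\qquad y^+=\hat x^+-M^{\mathsf T}\xi^+.\tag{13}$$
Here $\psi(0)=0$ and, for $a>0$,
$$\psi(a)=\sqrt\kappa\,a\sum_{j\ge-\omega\ln\kappa}h(\omega\ln a-j)\,\zeta_j,\qquad\omega=\lfloor\kappa^{1/4}\rfloor.$$
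The $\zeta_j$, $j\in\mathbb Z$, are independent uniform unit vectors in $\mathbb R^n$. The function $h\ge0$ is fixed, smooth and supported in $(-1,1)$, and its integer translates sum to one. We call the at most two indices with $|\omega\ln a-j|<1$ *active* at $a$.

The function $\psi$ vanishes near zero and satisfies $\|\psi'\|\le C\kappa^{3/4}\le\kappa/12$. The second derivatives of $f$ are bounded by $C\kappa^2\le\kappa^3$.

With probability at least $1-2e^{-n/2}$, we have $\|S\|\le1/4$. In this case, choose $K_*x=-2\hat x$ and $W^{\mathsf T}x=\frac23\kappa\hat x$. The Jacobian in (2) maps a variation $(y,\xi)$ to one with $\hat x^+=0$. The $P_*$-norm of the latter is at most
$$\sqrt2\left(\tfrac14\|\xi\|+\tfrac\kappa6\|\hat x\|\right)\le\tfrac12\left(\|\xi\|^2+\tfrac49\kappa^2\|\hat x\|^2\right)^{1/2}.$$
The bounds (3) hold as well, so $f\in\Sigma(r,\kappa,1/2)$.

*The learner cannot find the left eigenspace.* Write the returned controller as
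$$u=K_1y+K_2\xi=K_1\hat x+\Delta\xi,\qquad\Delta=K_2-K_1M^{\mathsf T}.$$
Near zero, the closed loop is linear and block triangular with the diagonal block $2I+K_1$. Local stability therefore implies $|\det K_1|\ge1$.

Regard the $\zeta_j$ as internal randomness of the learner. A state sample can then be simulated by two queries of type (a) and two of type (b). A gradient sample with $w=(\alpha,v)$ returns the components
$$2\alpha,\qquad2v+(S^{\mathsf T}-2I)(v-M\alpha),\qquad\alpha+\frac{u}{\|u\|}\psi'(\|u\|)^{\mathsf T}(v-M\alpha),$$
where the last term is zero for small $u$. This takes one query of type (c) and one of type (a). By Lemma 3, the probability that $K$ is locally stabilizing and $\|\Delta\|\le\kappa^{-1/4}$ is at most $1/10$.

*Every other gain is unacceptable.* We condition on $M$, $S$, the randomness of the learner, and the at most $2n$ vectors $\zeta_j$ that were active in its samples. This fixes $K$, and the other $\zeta_j$ remain independent and uniform. Assume $\|\Delta\|>\kappa^{-1/4}$.

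Let $\mu$ be the law of $e^{i/\omega}x_0$, where $x_0$ is uniform on the unit sphere of $\mathbb R^{r+n}$ and $i$ is independent and uniform on $\{1,\dots,\omega\}$. We consider an auxiliary trajectory from the same initial condition. In its dynamics, the sum in $\psi$ runs over all integers, and the sampled $\zeta_j$ are replaced by independent copies. We follow it for $k=\lceil\kappa^{1/10}\rceil$ steps.

A coordinate of a uniform unit vector in $\mathbb R^n$ or $\mathbb R^{r+n}$ has density at most $C\sqrt n$. Since $\|K\|\ge\|\Delta\|/\sqrt2$, the probability that $\|u(0)\|<e/\kappa$ is at most $C\sqrt n\,\kappa^{-3/4}$.

Suppose $\|u\|$ has grown by a factor of at least $e$ in each step up to time $t$. Then the indices active at time $t$ have not been active before, and one of them, say $j$, has weight $h_j\ge1/2$. Conditional on the past and on the other active vector,
$$u(t+1)=\text{a fixed vector}+\sqrt\kappa\,\|u(t)\|\,h_j\,\Delta\zeta_j.$$
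Projecting onto a leading left singular vector of $\Delta$ gives
$$\Pr\big[\|u(t+1)\|<e\|u(t)\|\big]\le\frac{C\sqrt n}{\sqrt\kappa\,\|\Delta\|}\le C\kappa^{-1/5}.$$
Except with probability $C\kappa^{-1/10}$, we thus have $\|u(t)\|\ge e^{t+1}/\kappa$ for all $t\le k$. In particular, no index below $-\omega\ln\kappa$ is active.

Rescaling the auxiliary system by $e^{i/\omega}$ only shifts the indices of the identically distributed $\zeta_j$. Hence $e^{-i/\omega}u(t)$ is independent of $i$, and a prescribed index is active at time $t$ with probability at most $2/\omega$. The probability that a sampled index is active within $k$ steps is at most $4nk/\omega\le C\kappa^{-1/20}$.

Outside these exceptional events, the true and the auxiliary trajectory agree, and $\|u(k)\|>\exp(\kappa^{1/20})$. By Markov's inequality, the gain is acceptable with conditional probability at most $C\kappa^{-1/20}$.

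Altogether, the learner succeeds on the random system with probability at most $1/10+C\kappa^{-1/20}$. By assumption, this probability is at least $\frac12(1-2e^{-n/2})$, which is a contradiction. ∎

The nonlinearity is essential in this proof. If $\psi$ is removed from (13), then $u=-2y$ is stabilizing for every $M$, and no samples are needed.

### 4.3 Learning without gradient samples

Theorem 3 concerns linear gains. Without gradient samples, richer controllers do not help either.

**Theorem 4.** *Let $p=1$. There is a distribution $\mu$ on the unit sphere with the following property. Let a learner use no gradient samples and at most $c\bar n$ state samples. Let it return any causal controller, which may be nonlinear, randomized, and adaptive to the observed trajectory. Then there is a smooth $f\in\Sigma(1,\kappa,1/2)$ with a $\kappa^3$-Lipschitz Jacobian such that, for $x(0)$ drawn from $\mu$,*
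$$\Pr\big[\|x(t)\|\ge\|x(0)\|\text{ for all }t\le c\bar n\big]\ge\tfrac12.$$

For $\kappa=N^{10}$, order $N$ state observations are thus necessary. In contrast, Theorem 2 stabilizes the same systems from $O(\log N)$ gradient samples and $O(\log^3N)$ state samples.

*Proof of Theorem 4.* Set $n=\lfloor\bar n/2\rfloor$. We may assume that $n$ is large, since otherwise $c\bar n<1$. Let $M\in\mathbb R^n$ now be centered Gaussian with covariance $I/n$. We use (13) with its second equation replaced by
$$\xi^+=\sum_{j\ne0}h(n^3\hat x-j)\,\zeta_j.$$
Here $0\le h\le1$ is smooth, supported in $(-\frac12,\frac12)$, and equal to one where $|s|\le\frac12-n^{-2}$. It satisfies $|h'|\le Cn^2$ and $|h''|\le Cn^4$. The $\hat x$-axis is thereby divided into cells of width $n^{-3}$, each consisting of a plateau and two ramps.

The first two derivatives of the sum are bounded by $C\sqrt\kappa$ and $C\kappa$. With probability tending to one, $\|M\|\le2$. In that case, $K_*x=-2\hat x$ and $W^{\mathsf T}x=\kappa\hat x/3$ satisfy (3), and they satisfy (2) with rate $C\kappa^{-1/2}\le1/2$. Let $\mu$ be the law of $(0,\xi(0))$ with $\xi(0)$ uniform on the unit sphere.

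A state sample is determined by the products of $M^{\mathsf T}$ with the $\xi$-components of the point and the direction, by the vector $\zeta_j$ of the cell, and by $M^{\mathsf T}\zeta_j$. We reveal all of these to the learner. After learning, $M$ is conditionally Gaussian with covariance $\Pi/n$, where $\Pi$ is an orthogonal projector of rank at least $0.9n$. The unrevealed $\zeta_j$ are still uniform and independent of each other and of $M$.

Call a time $t$ *exceptional* if $\hat x(t)$ lies on a ramp, in the cell of zero, in a revealed cell, or in a cell visited earlier. Up to the first exceptional time, the closed loop has the same law as an auxiliary process in which $\xi(0),\xi(1),\dots$ are independent uniform unit vectors that are independent of $M$. It suffices to show that this process is unlikely to have an exceptional time $t\le k=\lfloor n/100\rfloor$.

In the auxiliary process,
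$$y(j+1)=2y(j)+u(j)+M^{\mathsf T}\big(2\xi(j)-\xi(j+1)\big).$$
Given the observations up to time $t$, the vector $M$ is therefore Gaussian with covariance $\Pi_t/n$. Here $\Pi_t$ projects onto the part of the range of $\Pi$ that is orthogonal to $2\xi(j)-\xi(j+1)$ for all $j<t$. Consequently,
$$\Pi_t\xi(t)=\sum_{j\le t}a_j\Pi\xi(j)\qquad\text{with}\qquad\sum_{j\le t}2^{j-t}a_j=1,$$
which implies $\|a\|^2\ge3/4$.

By the singular value bound above, $[\Pi\xi(0),\dots,\Pi\xi(t)]$ has smallest singular value at least $1/2$, except with probability $Cne^{-cn}$. In that case, $\hat x(t)$ is conditionally Gaussian with standard deviation at least $\sqrt3/(4\sqrt n)$. For $j<t$, we have $\Pi_t\xi(j)=2^{j-t}\Pi_t\xi(t)$, so $\hat x(t)-\hat x(j)$ has at least half that standard deviation. All these variables have conditional densities bounded by $C\sqrt n$.

The zero, revealed and previously visited cells therefore have total probability at most $Cn\cdot n^{-3}\sqrt n$. The ramps form a periodic set of relative measure $2n^{-2}$. Since the density is unimodal, they have probability at most $2n^{-2}(1+Cn^{-3}\sqrt n)$.

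Summing over $t\le k$ shows that an exceptional time occurs with probability at most $Cn^{-1/2}$. Otherwise, $\|x(t)\|\ge\|\xi(t)\|=1$ for all $t\le k$. Averaging over the random systems with $\|M\|\le2$ yields a fixed $f$ as claimed. ∎

## 5 Conclusions

The principle that the cost of stabilization scales with the number of unstable directions extends beyond the reach of the linearization. For nonlinear systems with a low-rank contraction certificate, $O((r+p)\log\kappa)$ gradient samples suffice, and no model or eigenspace is computed. Nonlinearity also gives a reason for building on adjoints. Nonlinear terms scatter the state into stable directions that forward experiments have not yet seen. A controller must ignore all of these directions at once, which a few gradient samples make possible and a few state samples do not.

Several questions are not settled here. The matching lower bound is for linear gains, $p=r$, and fixed rates, so the optimal dependence on the gap between $\rho$ and $\gamma$ remains open. The analysis assumes exact samples and a certificate in a known family of metrics. The effect of inexact adjoints and the performance of Algorithm 1 in numerical experiments remain to be studied.

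## References

1. S. W. R. Werner and B. Peherstorfer. Context-aware controller inference for stabilizing dynamical systems from scarce data. arXiv:2207.11049, 2022.
2. S. W. R. Werner and B. Peherstorfer. System stabilization with policy optimization on unstable latent manifolds. arXiv:2407.06418, 2024.
3. S. W. R. Werner and B. Peherstorfer. An adaptive data sampling strategy for stabilizing dynamical systems via controller inference. arXiv:2506.01816, 2025.
4. Y. Hu, A. Wierman, and G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187, 2022.
5. Z. Zhang, Y. Nakahira, and G. Qu. Stabilizing linear systems under partial observability: Sample complexity and fundamental limits. arXiv:2503.16756, 2025.
6. L. F. Toso, L. Ye, and J. Anderson. Learning stabilizing policies via an unstable subspace representation. arXiv:2505.01348, 2025.
7. P. Lutkus, L. Lindemann, and S. Tu. Learning stabilizing latent feedback controllers via multi-step backward losses. arXiv:2610.40931, 2026.
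8. Z. Hu, C. De Persis, and P. Tesi. Enforcing contraction via data. arXiv:2401.07819, 2024.
9. M. Guo, C. De Persis, and P. Tesi. Data-driven stabilizer design and closed-loop analysis of general nonlinear systems via Taylor's expansion. arXiv:2209.01071, 2022.
10. S. Singh, S. M. Richards, V. Sindhwani, J.-J. E. Slotine, and M. Pavone. Learning stabilizable nonlinear dynamics with contraction-based regularization. *Int. J. Robot. Res.*, 40, 2021.
11. N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine, and V. Sindhwani. Learning stability certificates from data. In *Conference on Robot Learning*, 2020.
12. A. Koochakzadeh and J. G. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518, 2026.
13. J. C. Geromel, P. L. D. Peres, and J. Bernussou. On a convex parameter space method for linear control design of uncertain systems. *SIAM J. Control Optim.*, 29, 1991.
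14. I. R. Manchester and J.-J. E. Slotine. Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design. *IEEE Trans. Autom. Control*, 62, 2017.
15. V. A. Yakubovich. Recurrent finitely convergent algorithms for solving systems of inequalities. *Soviet Math. Dokl.*, 7, 1966.
16. B. T. Polyak and R. Tempo. Probabilistic robust design with linear quadratic regulators. *Syst. Control Lett.*, 43, 2001.
17. H. Ravanbakhsh and S. Sankaranarayanan. Learning control Lyapunov functions from counterexamples and demonstrations. *Auton. Robots*, 43, 2019.
18. R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26, 1989.
19. J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon. Information-theoretic metric learning. In *International Conference on Machine Learning*, 2007.
20. D. Angluin. Queries and concept learning. *Mach. Learn.*, 2, 1988.
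21. M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *ACM Symposium on Theory of Computing*, 2018.
22. N. Boullé, D. Halikias, S. E. Otto, and A. Townsend. Operator learning without the adjoint. *J. Mach. Learn. Res.*, 25, 2024.
23. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.
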